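# REPLICA THRESHOLD FOR SHORT-DISTANCE CORRELATORS IN RANDOM MATRIX ENSEMBLES WITH CONVEX POLYNOMIAL POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which level correlations are fixed by the exact bosonic replica partition functions with at most $\nu N$ replicas, $0<\nu<1$. The model is a $\beta$-ensemble of $N$ levels with a polynomial potential $V$, $V''>0$. Let $S_{1-\nu}$ be the interval that $(1-\nu)N$ levels would fill in the same external field. Near any energy of the spectrum outside $S_{1-\nu}$, edges included, all ensembles with these partition functions have the same Green's function correlators up to an exponentially small error. This holds for every $\beta>0$ and for real, complex and quaternion replicas. For complex replicas and $\beta\ge1$ the boundary is sharp: for any compact interval in the interior of $S_{1-\nu}$, we construct an ensemble with exactly the same partition functions whose two-level correlator is non-universal there. In a Gaussian ensemble with $\beta\ge 1$ and spectrum $[-2,2]$, the critical number of complex replicas at a bulk energy $E$ is therefore $(1-E^2/4)N$ to leading order.

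## 1 Introduction

The wide connected correlators of a random matrix have strong universality properties [1, 2], and the replica method computes them easily. Itoi, Mukaida and Sakamoto [3] obtained the one-, two- and three-point functions of the three Gaussian ensembles from bosonic replicas. They also pointed out that their saddle-point expansion breaks down at the spectral edge and at short distance.

The short-distance difficulty goes back to Verbaarschot and Zirnbauer [4]. Oscillating terms were later recovered by breaking replica symmetry [5], a procedure criticized in [6], and exact correlators were derived from integrable hierarchies [7]. These treatments use the special structure of the model to select a continuation from integer replica numbers to zero.

In this paper we ask whether the partition functions at integer replica numbers contain the short-distance correlators at all. This question does not depend on any rule of continuation. When the number of replicas is proportional to $N$, the answer changes at a definite energy inside the spectrum.

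We study the eigenvalue distribution
$$
P=P_{N,\beta}\ \propto\ |\Delta(\lambda)|^\beta\exp\Big(-\frac{\beta N}{2}\sum_{i=1}^N V(\lambda_i)\Big)d\lambda ,\tag{1}
$$
where $\Delta$ is the Vandermonde determinant and **$V$ is a polynomial with $V''>0$ on $\mathbb R$**. Averages over $P$ are written $\langle\cdot\rangle$. Put
$$
\Phi(z)=\prod_i(z-\lambda_i),\qquad G(z)=\sum_i\frac1{z-\lambda_i}.
$$
An *ensemble* is any symmetric probability law $Q$ on $\mathbb R^N$ with finite moments. Its bosonic replica partition functions are
$$
W_Q(z_1,\dots,z_j)=\Big\langle\prod_{a=1}^j\prod_{i=1}^N(z_a-\lambda_i)^{-\theta}\Big\rangle_Q,\qquad z_a\in\mathbb C\setminus\mathbb R ,\tag{2}
$$
with principal branches. Real, complex and quaternion replicas have $\theta=\frac12,1,2$. These are the values used in [3] for the GOE, GUE and GSE.

We say that $Q$ *matches $n$ replicas* if $W_Q=W_P$ for all $j\le n$ and all non-real $z_a$. The energies may coincide, and may lie arbitrarily close to either side of the real axis. Throughout,
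$$
n=\lfloor\nu N\rfloor,\qquad 0<\nu<1 .
$$

Let $\rho_t$ minimize $\int V\,d\rho-\iint\log|x-y|\,d\rho\,d\rho$ among positive measures of mass $t$. Its support $S_t$ is an interval whose endpoints move continuously outward as $t$ grows. The limiting spectrum is $S_1$. For $V=x^2/2$ we have $S_t=[-2\sqrt t,2\sqrt t]$.

**Theorem 1 (outer region).** *Let $\beta>0$, let $\theta>0$ be rational, and let $E\in S_1\setminus S_{1-\nu}$. For each $l$ there are $c,\delta>0$ with the following property. For every $D$, all large $N$, and every ensemble $Q$ matching $n$ replicas,*
$$
\Big|\Big\langle\prod_{b=1}^lG(z_b)\Big\rangle_Q-\Big\langle\prod_{b=1}^lG(z_b)\Big\rangle\Big|\le e^{-cN}
\qquad\text{if } |z_b-E|\le\delta,\ \ |\mathrm{Im}\,z_b|\ge N^{-D}.
$$
*In particular the local correlation functions of $Q$ and $P$ at $E$ have the same weak limits, whether $E$ is in the bulk or at an edge.*

**Theorem 2 (inner region).** *Let $\beta\ge1$ and $\theta=1$, and let $I$ be a compact interval in the interior of $S_{1-\nu}$. There are ensembles $Q=Q_N$ matching $n$ replicas, a continuous compactly supported $\chi\ge0$, and $c>0$ with the following property. For every continuous $h\ge0$ supported in $I$, the pair statistic*
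$$
\Sigma_h=\sum_{i\ne j}h\Big(\frac{\lambda_i+\lambda_j}2\Big)\,\chi\big(N|\lambda_i-\lambda_j|\big)
$$
*satisfies*
$$
\liminf_{N\to\infty}\frac1N\big(\langle\Sigma_h\rangle_Q-\langle\Sigma_h\rangle\big)\ge c\int h .
$$

Thus $Q$ has an excess of close pairs. Its two-level correlator differs from the universal one even after averaging over any subinterval of $I$.

The closest constructions known to us are the lattice processes of Lagarias and Rodgers and of Tao, which imitate band-limited correlations of the sine process [8]. Their characteristic polynomials are studied in [9]. We borrow from them the device of changing a weight without changing its low moments, and apply it to the holes of a discrete log-gas through particle–hole duality [10]. The outer region is of the same potential-theoretic kind as the region where the Lanczos method finds eigenvalues [11]. We know of no published threshold of the present type.

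Section 2 identifies the moments fixed by the replicas. Theorem 1 is proved in section 3 and Theorem 2 in section 4. Section 5 applies them to the orthogonal, unitary and symplectic ensembles.

## 2 Replica partition functions

### 2.1 Known estimates

Write $\rho=\rho_1$ and $\|\lambda\|=\max_i|\lambda_i|$. We use four groups of known facts.

**(A) Weighted polynomials** [12, 13]. Let $U_t(z)=\int\log|z-x|\,d\rho_t(x)+c_t$, with $c_t$ chosen so that $U_t=V/2$ on $S_t$. Then $U_t<V/2$ on $\mathbb R\setminus S_t$. We add a constant to $V$ so that $c_1=0$, and write $U=U_1$. The function $U$ is Lipschitz, and $\rho$ has a continuous density that is positive inside $S_1$.

The Bernstein–Walsh inequality states that
$$
\deg p\le tN,\quad |p|\le e^{NV/2}\text{ on }S_t\quad\Longrightarrow\quad|p|\le e^{NU_t}\text{ on }\mathbb C.\tag{3}
$$
By Totik's theorem, every continuous function vanishing outside $S_t$ is the uniform limit on $\mathbb R$ of functions $p_Me^{-MV/2t}$ with $\deg p_M\le M$.

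**(B) Concentration.** The Wasserstein-1 distance $d_W$ between the empirical measure and $\rho$ satisfies $P(d_W>N^{-1/4})\le e^{-cN^{3/2}}$ for large $N$ [14, Theorem 1.6]. The one-point marginal density is at most $e^{-cNV(x)}$ for large $|x|$ [15, (2.10)]. Hence $P(\|\lambda\|>R)\to0$ for some $R\ge2$, and
$$
\langle\|\lambda\|^j\rangle\le C_q^{\,j}\qquad(1\le j\le qN).\tag{4}
$$

**(C) Local law** [15, Theorem 1.1]. For $\mathrm{Re}\,z$ in a compact subset of the interior of $S_1$ and $0<\mathrm{Im}\,z\le\eta_0$,
$$
\Big\|G(z)-N\int\frac{d\rho(x)}{z-x}\Big\|_{L^q(P)}\le\frac{C_q}{\mathrm{Im}\,z}.
$$
Taking imaginary parts shows that the number of levels within $s/N$ of such an energy has $L^q$ norm at most $C_qs$, for $s\ge1$.

**(D) Bulk universality.** For $\beta\ge1$ and fixed $E$ inside $S_1$, the correlation functions of the points $N\rho(E)(\lambda_i-E)$ converge weakly to those of the unit-density $\mathrm{Sine}_\beta$ process [16, 17]. The required uniform integrability follows from (C). The limiting correlation functions are bounded [18, Theorem 1.8].

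We record a consequence of (B). Put $\eta=N^{-1/8}$ and let $|\mathrm{Im}\,z|\ge N^{-D}$. The function $x\mapsto\log\max(|z-x|,\eta)$ is $\eta^{-1}$-Lipschitz. It differs from $\log|z-x|$ by at most $D\log N$, and only where $|x-\mathrm{Re}\,z|<\eta$. That interval holds at most $CN(\eta+d_W/\eta)$ levels. Hence, for large $N$,
$$
d_W\le N^{-1/4}\quad\Longrightarrow\quad\big|\log|\Phi(z)|-NU(z)\big|\le N^{9/10}.\tag{5}
$$
We always have $|\Phi(z)|\ge N^{-DN}$. For fixed $q>0$ and bounded $z$ it follows that
$$
\langle|\Phi(z)|^{-q}\rangle\le e^{-qNU(z)+o(N)} .\tag{6}
$$

### 2.2 Moments

Let $J_\mu$ be the monic Jack polynomial with parameter $\alpha=1/\theta$, and let $\ell(\mu)$ be the number of rows of the partition $\mu$.

**Lemma 3.** *Suppose $Q$ matches $n$ replicas. Let $B$ be the product averaged in (2), with $j$ energies. If $j+\ell(\mu)\le n$, then $\langle BJ_\mu\rangle_Q=\langle BJ_\mu\rangle$. In particular, symmetric polynomials of degree at most $n$ have equal averages under $Q$ and $P$.*

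*Proof.* Place $n-j$ further replicas at energies $1/s_b$, with $s_b$ purely imaginary. Then $B\prod_{i,b}(1-s_b\lambda_i)^{-\theta}$ has equal averages under $Q$ and $P$. Its derivatives in $s$ are bounded by polynomials in $\lambda$, so the Taylor coefficients of the two averages at $s=0$ agree.

The Cauchy identity [19, Ch. VI] reads
$$
\prod_{i,b}(1-s_b\lambda_i)^{-\theta}=\sum_{\ell(\mu)\le n-j}b_\mu J_\mu(\lambda)J_\mu(s),\qquad b_\mu>0 .
$$
The polynomials $J_\mu(s)$ are linearly independent, and the claim follows. ∎

### 2.3 Wide correlators

For fixed non-real $z_1,\dots,z_l$, matching $n$ replicas fixes $\langle\prod_b G(z_b)\rangle_Q$ up to $O(e^{-cN})$, wherever the real parts lie.

To see this, let $j$ be the largest even integer not exceeding $n$. On $[-R_1,R_1]$, each function $1/(z_b-x)$ is within $O(e^{-cN})$ of a polynomial of degree at most $j/l$. Outside the interval that polynomial is at most $C(2|x|/R_1)^{j/l}$, by Chebyshev's growth bound. So $\prod_b G(z_b)$ differs from a symmetric polynomial of degree at most $n$ by no more than
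$$
CN^l\Big(e^{-cN}+\sum_i(2\lambda_i/R_1)^j\Big).
$$
For large $R_1$, Lemma 3 and (4) make the average of this bound exponentially small under both laws.

The ensembles of Theorem 2 therefore share the wide correlators of $P$ to all orders in $1/N$.

## 3 Outer region

We shall show that, near an energy outside $S_{1-\nu}$, positive powers of $\Phi$ can be recovered from negative ones. This gives ratios of determinants, and hence Green's functions.

### 3.1 Size of the determinant

**Lemma 4.** *Fix $D_1$ and $q$, and put $Y=\sup_{x\in\mathbb R}(1+|x|)^{D_1}|\Phi(x)|e^{-NV(x)/2}$. Then $\langle Y^q\rangle_Q\le e^{o(N)}$, uniformly over all $Q$ matching $n$ replicas.*

*Proof.* We first prove a crude bound. The one-row polynomial $J_{(j)}$ is proportional to $\mathbb E(\sum_iu_i\lambda_i)^j$, where $u$ has the Dirichlet$(\theta,\dots,\theta)$ law. For each $i$, the event $u_i\ge2/3$ has probability at least $e^{-CN}$. Thus, for even $j$,
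$$
\|\lambda\|^j\le3^je^{CN}\,\mathbb E\Big(\sum_iu_i\lambda_i\Big)^j\le3^je^{CN}\|\lambda\|^j .\tag{7}
$$
Lemma 3 applies to the middle expression in every degree. Since $Y\le C^N(1+\|\lambda\|)^N$, eq. (4) gives $\langle Y^{2q}\rangle_Q\le e^{CN}$.

Next put $m_l=N^{-1}\sum_i\lambda_i^l-\int x^ld\rho$. Given $\eta>0$, there are $l_0$ and $\eta'>0$ such that, for large $N$,
$$
\max_{l\le l_0}|m_l|\le\eta'\quad\Longrightarrow\quad Y\le e^{\eta N}.
$$
Otherwise some sequence of empirical measures converging to $\rho$ in moments would violate the bound at points $x_N$. These points stay bounded because the second moments do. Upper semicontinuity of the logarithmic potential then contradicts $U\le V/2$.

Finally, let $j$ be the largest even integer with $jl_0\le n$. We have $|m_l|\le l(C+\|\lambda\|)^{l-1}d_W$ and $d_W\le C+\|\lambda\|$. Lemma 3 and (B) give, for $l\le l_0$,
$$
\langle m_l^j\rangle_Q=\langle m_l^j\rangle\le e^{CN}\big(N^{-j/4}+e^{-cN^{3/2}}\big).
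$$
Hence $Q(Y>e^{\eta N})\le e^{-c'N\log N}$. The crude bound and the Cauchy–Schwarz inequality finish the proof. ∎

### 3.2 Extrapolation

Fix $k$. On polynomials in $x_1,\dots,x_k$ define the Dunkl operators
$$
T_a=\partial_a+\frac1\theta\sum_{b\ne a}\frac{1-s_{ab}}{x_a-x_b},
$$
where $s_{ab}$ exchanges two variables. They commute, lower the degree, and are antisymmetric for the measure $d\omega=|\Delta(x)|^{2/\theta}dx$. They obey the Leibniz rule when one factor is symmetric [20]. Put
$$
\psi_0(x)=\frac N2\sum_aV(x_a),\qquad\|F\|^2=\int_{\mathbb R^k}|F|^2e^{-2\psi_0}\,d\omega .
$$

**Lemma 5.** *Let $E\in\mathbb R\setminus S_t$. There are $c,\delta>0$ such that the following holds for large $N$. Suppose $F$ has degree at most $N$ in each variable, and $(T_1\cdots T_k)^MF=0$ for some $1\le M\le tN$. Then*
$$
|F(x)|\le e^{N(kV(E)/2-c)}\|F\|\qquad(x\in\mathbb C^k,\ |x_a-E|\le\delta).
$$

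*Proof. Step 1: interpolation in one variable.* Choose $y_1,\dots,y_M\in S_t$ maximizing $|\Delta(y)|\prod_je^{-NV(y_j)/2}$. By maximality, their Lagrange polynomials satisfy $|\ell_j|\le e^{N(V-V(y_j))/2}$ on $S_t$. Since $U_t(E)<V(E)/2$, eq. (3) gives, for some $c>0$,
$$
\sum_j|\ell_j(E)|\,e^{NV(y_j)/2}\le e^{N(V(E)/2-4c)} .\tag{8}
$$
Interpolation is exact in degrees below $M$. Therefore the entire function $\varphi(s)=1-\sum_j\ell_j(E)e^{(y_j-E)s}$ is divisible by $s^M$, and $\prod_a\varphi(T_a)F=0$. Expanding the product,
$$
F=\sum_{\emptyset\ne A\subset\{1,\dots,k\}}(-1)^{|A|+1}\prod_{a\in A}\Big(\sum_j\ell_j(E)\,e^{(y_j-E)T_a}\Big)F .\tag{9}
$$

*Step 2: a bound on $e^{v\cdot T}$.* We use the energy method for finite propagation speed; compare [21]. Let $v\in\mathbb R^k$, let $\mathcal C$ be the convex hull of its permutations, and put
$$
F_\tau=e^{\tau v\cdot T}F,\qquad\psi_\tau(x)=\max_{u\in\mathcal C}\psi_0(x+\tau u).
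$$
The function $\psi_\tau$ is symmetric and locally Lipschitz. Convexity of $\mathcal C$ gives $\psi_{\tau+h}(x)\ge\psi_\tau(x+hv)$ for $h>0$. So $\partial_\tau\psi_\tau\ge v\cdot\nabla\psi_\tau$ almost everywhere.

Antisymmetry and the Leibniz rule, extended to this weight by mollification, give
$$
\frac d{d\tau}\int|F_\tau|^2e^{-2\psi_\tau}d\omega=-2\int\big(\partial_\tau\psi_\tau-v\cdot\nabla\psi_\tau\big)|F_\tau|^2e^{-2\psi_\tau}d\omega\le0 .
$$
Let $\mathcal K=[E-\delta_1,E+\delta_1]^k$ with $\delta_1\le1$. Since $\psi_0$ is convex and symmetric, we have $\psi_1\le\frac N2\sum_aV(E+v_a)+C\delta_1N$ on $\mathcal K$, for $v$ in any fixed bounded set. Thus
$$
\|e^{v\cdot T}F\|_{L^2(\mathcal K,\omega)}\le e^{C\delta_1N}\prod_ae^{NV(E+v_a)/2}\;\|F\| .\tag{10}
$$

*Step 3: conclusion.* Insert (10) and (8) into (9), and fix $\delta_1$ small. We obtain
$$
\|F\|_{L^2(\mathcal K,\omega)}\le2^ke^{N(kV(E)/2-3c)}\|F\|.
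$$
By Markov's derivative inequality, $|F|$ exceeds half its maximum over $\mathcal K$ on a subcube of side $c'N^{-2}$. Such a subcube has $\omega$-measure at least $N^{-C}$. So the maximum obeys the same bound up to a power of $N$.

Passing from $\mathcal K$ to complex points with $|x_a-E|\le\delta$ costs at most $e^{CN\delta/\delta_1}$, by Bernstein's growth bound in each variable. It remains to take $\delta$ small. ∎

### 3.3 Multi-point function

We now prove Theorem 1. Choose a positive integer $j$ such that $k_0=\theta j$ is an integer. Put $k=k_0l$ and $B=\prod_{b\le l}\Phi(z_b)^{-k_0}$. This product uses $jl$ replicas. Define
$$
F(x_1,\dots,x_k)=\Big\langle B\prod_a\Phi(x_a)\Big\rangle_Q-\Big\langle B\prod_a\Phi(x_a)\Big\rangle .
$$

The dual Cauchy identity [19, Ch. VI] gives
$$
\prod_{a=1}^k\Phi(x_a)=\sum_{\mu_1\le k,\ \ell(\mu)\le N}(-1)^{|\mu|}J_\mu(\lambda)\,\tilde J_\kappa(x),\qquad\kappa_a=N-\mu'_{k+1-a}.
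$$
Here $\tilde J$ has Jack parameter $\theta$, and $\mu'$ is the conjugate partition, so that $\kappa_k=N-\ell(\mu)$. By Lemma 3, the polynomial $F$ contains only those $\tilde J_\kappa$ with
$$
\kappa_k<M:=N-n+jl .
$$

The $\tilde J_\kappa$ are orthogonal for the positive definite pairing $(p,q)\mapsto(p(T)q)(0)$ [20]. Multiplication by $x_1\cdots x_k$ raises every part of $\kappa$ by one. Its adjoint $T_1\cdots T_k$ therefore lowers every part by one, up to a constant, and annihilates $\tilde J_\kappa$ when $\kappa_k=0$. It follows that $(T_1\cdots T_k)^MF=0$.

Choose $t>1-\nu$ with $E\notin S_t$. Then $M\le tN$ for large $N$, and Lemma 5 applies.

To bound $\|F\|$, note that $|B|^2$ is a product of $2jl$ replicas, so $\langle|B|^2\rangle_Q=\langle|B|^2\rangle$. Take $D_1$ large in Lemma 4. Hölder's inequality and (6) give
$$
\|F\|\le C\big(\langle|B|Y^k\rangle_Q+\langle|B|Y^k\rangle\big)\le\exp\Big(-k_0N\sum_bU(z_b)+o(N)\Big).
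$$
The function $U$ is continuous and $U(E)=V(E)/2$. Hence $|F(x)|\le e^{-cN/2}$ when all $x_a$ and $z_b$ lie in a small fixed disc about $E$. The disc does not depend on $D$.

For each $b$, set $k_0-1$ of the variables equal to $z_b$. Differentiate once in one further variable and evaluate it at $z_b$. This produces the factor $\Phi'(z_b)/\Phi(z_b)=G(z_b)$. Cauchy's estimate then gives the bound of Theorem 1.

Finally, consider test functions supported within $\delta/2$ of $E$, whose sizes and Lipschitz constants are bounded by a power of $N$. Convolution with the Poisson kernel of width $N^{-D}$ turns their linear statistics into integrals of $\mathrm{Im}\,G$. For large $D$ it changes them, deterministically, by less than any prescribed power of $1/N$. This proves the assertion on correlation functions. ∎

## 4 Inner region

From now on $\theta=1$ and $\beta\ge1$.

### 4.1 Definition of the ensemble

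Choose an integer $r$ with $\beta'=2r-\beta\ge1$. Choose $t<1-\nu$ such that $I$ lies in the interior of $S_t$, and then $\delta>0$ with $(2r+3)\delta<1-\nu-t$. Put
$$
m=\lfloor\delta N\rfloor,\qquad K=N+m,\qquad N'=N-(2r-1)m .
$$
Then $N'-n\ge(t+4\delta)N$.

Let $\lambda$ have law $P_{N,\beta}$, and let $\xi$ be an independent sample of $P_{m,\beta'}$ with the same $V$. In this section $\langle\cdot\rangle$ and all probabilities refer to this product law. Let $\Lambda=\lambda\cup\xi$, a set of $K$ points that we call nodes, and put $\Omega(x)=\prod_{y\in\Lambda}(x-y)$.

Let $p$ be a real polynomial of degree at most $N'-n$. It may depend measurably on $\Lambda$, but not on how $\Lambda$ splits into $\lambda$ and $\xi$. On the nodes define
$$
\varepsilon(y)=\mathrm{sgn}\,\Omega'(y)\cdot p(y)e^{-N'V(y)/2}\Big(|\Omega'(y)|e^{-KV(y)/2}\Big)^{\beta-1}.\tag{11}
$$

**Lemma 6.** *Suppose $|\varepsilon|\le1$ on $\Lambda$. Then $\prod_{y\in\xi}(1+\varepsilon(y))$ is a probability density with respect to the product law, and the resulting law $Q$ of $\lambda$ matches $n$ replicas. If $\Sigma=\sum_{i\ne j}\Gamma(\lambda_i,\lambda_j)$ with $\Gamma$ bounded and symmetric, then*
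$$
\langle\Sigma\rangle_Q-\langle\Sigma\rangle=-2\Big\langle\sum_{y\in\xi,\,x\in\lambda}\varepsilon(y)\Gamma(x,y)\Big\rangle+\Big\langle\sum_{y\ne y'\in\xi}\varepsilon(y)\varepsilon(y')\Gamma(y,y')\Big\rangle.\tag{12}
$$

*Proof.* We have $|\Delta(\lambda)|=|\Delta(\Lambda)\Delta(\xi)|/\prod_{y\in\xi}|\Omega'(y)|$. So the conditional law of $\xi=(y_1,\dots,y_m)\in\Lambda^m$, given $\Lambda$, is proportional to
$$
\Delta(y)^{2r}\prod_jw(y_j),\qquad w(y)=|\Omega'(y)|^{-\beta}e^{(\beta N-\beta'm)V(y)/2}.\tag{13}
$$
Our choice of $\beta'$ has made the interaction a polynomial. Since $N'+(\beta-1)K=\beta N-\beta'm$, we have $w\varepsilon=p/\Omega'$.

Now $\sum_{y\in\Lambda}f(y)/\Omega'(y)=0$ for every polynomial $f$ of degree at most $K-2$. Also
$$
(N'-n)+2r(m-1)+n=K-2r\le K-2 .
$$
Consequently, in an average over (13), the factor $1+\varepsilon(y_j)$ may be deleted whenever the rest of the observable is a polynomial of degree at most $n$ in $y_j$.

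Apply this to every $y_j$ in turn, for the observable $1$ and for
$$
\prod_a\Phi(z_a)^{-1}=\prod_a\Omega(z_a)^{-1}\prod_j\prod_a(z_a-y_j).
$$
This proves normalization and matching. The density is bounded, so $Q$ has finite moments.

For the last claim write
$$
\Sigma=\sum_{x\ne x'\in\Lambda}\Gamma(x,x')-2\sum_{y\in\xi}\sum_{x\in\Lambda\setminus\{y\}}\Gamma(x,y)+\sum_{y\ne y'\in\xi}\Gamma(y,y').
$$
Given $\Lambda$, each summand depends on at most two of the $y_j$, and the factors belonging to the others can be deleted. The terms linear in $\varepsilon$ with both points in $\xi$ cancel, which leaves (12). ∎

### 4.2 Close pairs

We must choose $p$ so that the first term of (12) is of order $N$. We shall attach a small perturbation to every isolated close pair of nodes.

Let $\sigma>0$ be small, and put $A=\sigma^{-1/50}$. Constants $c,C$ below do not depend on $\sigma$, $N$ or $E\in I$. Fix $a>0$ such that the closed $a$-neighbourhood of $I$ lies in the interior of $S_t$. For $E\in I$ write
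$$
d(x)=N|x-E|,\qquad L(x)=\log|\Omega(x+i/N)|-KV(x)/2 .
$$

Let $\mathcal G_E$ be the following event. Among the nodes with $d\le\sigma^{-1/2}$, exactly one pair $y_-<y_+$ has separation at most $3\sigma/N$, and this pair satisfies
$$
d(y_\pm)<1,\qquad\sigma<N(y_+-y_-)<2\sigma .
$$
Let $\mathcal G_E^*$ require in addition that one of $y_\pm$ lies in $\lambda$ and the other in $\xi$.

Let $\mathcal R_E$ be the event that the following three conditions hold.

1. $\Lambda\subset[-R,R]$, and $L(x)-L(E)\le N^{19/20}$ for $|x|\le R$.
2. $L(x)-L(E)\le A(1+d(x))^{2/3}$ for $|x-E|\le a$, and $L(x)-L(E)\ge-A$ for $d(x)\le1$.
3. For every $s\ge0$, at most $A(1+s)^{3/2}$ nodes have $d\le s$.

The events $\mathcal G_E$ and $\mathcal R_E$ depend only on $\Lambda$.

**Lemma 7.** *For small $\sigma$ and each $E\in I$, $\ \liminf_N\mathrm{Prob}(\mathcal G_E^*\cap\mathcal R_E)\ge c\sigma$.*

*Proof.* Let $Z_1$ count the pairs with one node in $\lambda$ and one in $\xi$, both having $d<1$, and with separation in $(\sigma/N,2\sigma/N)$. Let $Z_2$ count the ways of choosing such a pair together with a different pair of nodes having $d\le\sigma^{-1/2}$ and separation at most $3\sigma/N$. Then $1_{\mathcal G_E^*}\ge Z_1-Z_2$.

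Independence and (D) give $\lim\langle Z_1\rangle\ge c\sigma$. The boundedness of the limiting correlation functions up to order four gives $\limsup\langle Z_2\rangle\le C\sigma^{3/2}$. It therefore suffices to show that $\mathcal R_E$ fails with probability at most $C_qA^{-q}+o(1)$, and to take $q=100$.

Condition 1 holds with probability tending to one, by (B), (5) and $U\le V/2$, applied to both samples.

For condition 2, take $j\ge0$ with $2^j\le2aN$, and put $\eta_j=2^{j/2}/N$. Let $\gamma_j$ be the union of two segments: the vertical one from $E+i/N$ to $E+i\eta_j$, and the horizontal one at height $\eta_j$ above $|x-E|\le\min(2^j/N,a)$. By (C),
$$
X_j=\int_{\gamma_j}\Big|\frac{\Omega'(z)}{\Omega(z)}-K\int\frac{d\rho(x)}{z-x}\Big|\,|dz|\qquad\text{satisfies}\qquad\|X_j\|_q\le C_q2^{j/2}.
$$
The modulus $|\Omega(x+i\eta)|$ increases with $\eta$, and $U$ is Lipschitz. So $L(x)-L(E)\le X_j+C2^{j/2}$ when $d(x)\le2^j$ and $|x-E|\le a$. For $j=0$ the same bound holds for $|L(x)-L(E)|$. Since $\sum_j2^{-2j/3}X_j$ is bounded in $L^q$, Markov's inequality gives the required estimate.

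For condition 3, the sum $\sum_{j\ge0}2^{-3j/2}\#\{y\in\Lambda:d(y)\le2^j\}$ is bounded in $L^q$ by (C). ∎

### 4.3 Choice of the polynomial

Apply Totik's theorem with $M=\lfloor tN'\rfloor$ to a function equal to one near $I$. Since $0\le N'-M/t<1/t$, we obtain a real polynomial $\pi$ of degree at most $tN$ such that
$$
|\pi|e^{-N'V/2}\le C\ \text{ on }\mathbb R,\qquad\pi e^{-N'V/2}\ge c\ \text{ near }I .
$$

We also need a rapidly decreasing polynomial, for which we use the classical product of Dirichlet kernels. Write $x-E=3R\sin\phi$ and put
$$
b_E(x)=\prod_j\frac{\sin(n_j\phi)}{n_j\sin\phi}.
$$
Here $n_j$ is the largest odd integer not exceeding $\delta Nj^{-4/3}/4$, and $j\ge1$ runs over the indices for which this number is at least one. The degree of $b_E$ is at most $\delta N$.

For $|x-E|\le3R$, each factor has modulus at most $\min(1,Cj^{4/3}/d(x))$. Counting the factors smaller than $1/e$ gives
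$$
|b_E(x)|\le\exp\big(1-c\,d(x)^{3/4}\big).
$$
Since $b_E(E)=1$, Bernstein's derivative inequality gives $b_E\ge1/2$ where $d\le1$.

On $\mathcal G_E\cap\mathcal R_E$ let $y_0=(y_-+y_+)/2$, and define
$$
p_E(x)=\pm N(x-y_0)\,\pi(x)\,b_E(x)\Big(1-\frac{(x-E)^2}{9R^2}\Big)^{m}\big(Ne^{L(E)}\big)^{1-\beta}.
$$
Off this event put $p_E=0$. For large $N$ the degree is at most $1+(t+3\delta)N\le N'-n$.

Let $\varepsilon_E$ be the function (11) built from $p_E$. The nodes $y_\pm$ are adjacent, so both $\Omega'(y)$ and $y-y_0$ take opposite signs at them. We can therefore choose the sign in $p_E$ so that $\varepsilon_E(y_-)$ and $\varepsilon_E(y_+)$ are both positive.

**Lemma 8.** *For large $N$, on $\mathcal G_E\cap\mathcal R_E$ we have $\varepsilon_E(y_\pm)\ge\sigma^{CA}$. Moreover, at every node $y$, with $d=d(y)$,*
$$
|\varepsilon_E(y)|\le C(1+d)\exp\big(\beta A(1+d)^{2/3}-c\,d^{3/4}\big).\tag{14}
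$$

*Proof.* The last factors of (11) and of $p_E$ combine into $\zeta(y)^{\beta-1}$, where
$$
\log\zeta(y)=L(y)-L(E)-\frac12\sum_{x\in\Lambda\setminus\{y\}}\log\Big(1+\frac1{N^2(x-y)^2}\Big).
$$
Since $\beta\ge1$, the sum may be dropped in an upper bound. For $|y-E|\le a$, condition 2 then gives (14). For $|y-E|>a$, the $m$-th power in $p_E$ is at most $e^{-cN}$, and this absorbs the growth allowed by condition 1.

At $y=y_\pm$, all other nodes are at distance at least $\sigma/N$. By condition 3 the sum is at most $CA\log(1/\sigma)$. Also $L(y_\pm)-L(E)\ge-A$ and $N|y_\pm-y_0|\ge\sigma/2$. The remaining factors are bounded below by a positive constant. ∎

### 4.4 Two-point function

We now prove Theorem 2. Take a continuous $\chi$ with $0\le\chi\le1$, equal to one on $[\sigma,2\sigma]$ and supported in $[\sigma/2,3\sigma]$. Put
$$
\Gamma(x,y)=h\Big(\frac{x+y}2\Big)\chi(N|x-y|),\qquad\Theta_E=\sum_{y\in\xi,\,x\in\lambda}\varepsilon_E(y)\Gamma(x,y).
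$$

On $\mathcal G_E^*\cap\mathcal R_E$, the pair $y_\pm$ contributes at least $\sigma^{CA}h(y_0)$ to $\Theta_E$. On $\mathcal G_E\cap\mathcal R_E$, every other nonzero term has $d(y)\ge\sigma^{-1/2}-1$. In that range
$$
A(1+d)^{2/3}d^{-3/4}\le C\sigma^{1/24-1/50},
$$
which is small. So the decaying term dominates the exponent of (14).

We sum these other terms using condition 3 and the continuity of $h$. Their total is at most $e^{-c\sigma^{-3/8}}h(E)+o(1)$ in absolute value. Thus $\Theta_E$ is bounded uniformly in $N$ and $E$, and Lemma 7 gives
$$
\liminf_N\langle\Theta_E\rangle\ge c_*h(E),\qquad c_*=c\,\sigma^{CA+1}-e^{-c\sigma^{-3/8}} .
$$
Since $\sigma^{CA}=\exp(-C\sigma^{-1/50}\log(1/\sigma))$, we have $c_*>0$ for small $\sigma$. Fix such a $\sigma$.

In Lemma 6 take
$$
p=-sN\int_Ip_E\,dE,\qquad\text{so that}\qquad\varepsilon=-sN\int_I\varepsilon_E\,dE .
$$
The right side of (14) is integrable in $d$. Hence $|\varepsilon|\le sC_*$ at all nodes of all configurations, with $C_*$ independent of $N$. The lemma applies as soon as $sC_*\le1$.

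By (C), the local counts of $\xi$ have bounded second moments, so
$$
\Big\langle\sum_{y\ne y'\in\xi}\Gamma(y,y')\Big\rangle\le CN\int h+o(N).
$$
Eq. (12) and Fatou's lemma now give
$$
\liminf_N\frac1N\big(\langle\Sigma_h\rangle_Q-\langle\Sigma_h\rangle\big)\ge\big(2sc_*-Cs^2C_*^2\big)\int h .
$$
The coefficient is positive for small fixed $s>0$. None of the choices defining $Q$ depends on $h$. This proves Theorem 2. ∎

## 5 Orthogonal, unitary and symplectic ensembles

For $\beta=1,2,4$, eq. (1) is the eigenvalue law of a conjugation-invariant real, complex or quaternion Hermitian matrix $H$. The theorems then have a form that does not mention replicas.

**Corollary 9.** *Let $H'$ be any conjugation-invariant random matrix of the same size and symmetry class as $H$. Suppose its upper-left $n\times n$ block has the same law as that of $H$. Then the conclusion of Theorem 1 holds for $H'$ at every $E\in S_1\setminus S_{1-\nu}$.*

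*For $\beta=2$, and any compact interval $I$ in the interior of $S_{1-\nu}$, there is such an $H'$ satisfying the conclusion of Theorem 2.*

*Proof.* Take $\theta=\beta/2$. The entry $H'_{11}$ is distributed as the Dirichlet mean in (7), so the eigenvalues of $H'$ have finite moments.

Let $s_a$ be the sign of $\mathrm{Im}\,z_a$. As in [3], the $a$-th factor in (2) is a constant times the absolutely convergent Gaussian integral
$$
\int d\phi_a\,\exp\big(is_a\phi_a^\dagger(z_a-H')\phi_a\big).
$$
For fixed vectors $\phi_1,\dots,\phi_j$ with $j\le n$, the integrand involves only the compression of $H'$ to their span. By invariance, its average is fixed by the law of the block. Hence $H'$ matches $n$ replicas, and Theorem 1 applies.

For $\beta=2$, let $H'$ be unitarily invariant with the eigenvalue law $Q$ of Theorem 2. Let $X$ be a Hermitian matrix supported in the block. The character expansion writes $\langle(\mathrm{Tr}\,XH')^j\rangle$ as a combination of the products $s_\mu(X)\langle s_\mu(\lambda)\rangle_Q$ of Schur functions, with coefficients independent of $Q$.

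Now $s_\mu(X)=0$ when $\ell(\mu)>n$. By Lemma 3, $\mathrm{Tr}\,XH'$ and $\mathrm{Tr}\,XH$ have the same moments. The tail bound in (B) shows that these moments determine the law. Since $X$ is arbitrary, the two blocks have the same law. ∎

For example, an orthogonally invariant matrix whose $n\times n$ block is exactly that of the GOE has the GOE edge correlations, however small the fixed ratio $\nu$ is. This is so although the spectrum of the block itself ends at $2\sqrt\nu$, far from the edge at $2$.

For the Gaussian ensembles scaled to $[-2,2]$, and $|E|<2$, the results are as follows.

| Replicas | Local correlators at $E$ are fixed if | They are not fixed if |
|---|---|---|
| complex, any $\beta\ge1$ | $\nu>1-E^2/4$ | $\nu<1-E^2/4$ |
| quaternion, GSE | $\nu>1-E^2/4$ | $2\nu<1-E^2/4$ |
| real, GOE | $\nu>1-E^2/4$ | not proved here |

The last entry of the second row follows from Theorem 2, because one quaternion replica is two complex replicas at the same energy.

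## 6 Concluding remarks

For polynomial potentials with $V''>0$ and for $\beta\ge1$, we have found where $\nu N$ complex bosonic replicas determine the short-distance correlators. They do so in the part of the spectrum that $(1-\nu)N$ levels would leave empty. They do not in the interior of the part that those levels would fill. The wide correlators are determined everywhere.

The two failures of the saddle-point expansion noted in [3] are thus of different kinds. At the edge, the information is present for every $\nu>0$. In the inner region it is absent, since two ensembles with identical partition functions have different two-level correlators. A successful replica calculation there must use more replicas, or further properties of the model as in [5, 7].

We have not proved that the boundary is sharp for real or quaternion replicas. Lemma 6 relies on the fact that removing a level at $y$ multiplies the integrand of (2) by a polynomial in $y$ of degree at most $n$, and this is special to $\theta=1$. The deviation in Theorem 2 is of order one as $N\to\infty$, but we have not tried to maximize it. The behaviour at the endpoints of $S_{1-\nu}$ also remains open.

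## References

[1] J. Ambjørn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B 251 (1990) 517.

[2] E. Brézin and A. Zee, Nucl. Phys. B 402 (1993) 613.

[3] C. Itoi, H. Mukaida and Y. Sakamoto, *Replica method for wide correlators in Gaussian orthogonal, unitary and symplectic random matrix ensembles*, J. Phys. A 30 (1997) 5709.

[4] J. Verbaarschot and M. Zirnbauer, J. Phys. A 18 (1985) 1093.

[5] A. Kamenev and M. Mézard, cond-mat/9901110 and cond-mat/9903001; I. Yurkevich and I. Lerner, cond-mat/9903025.

[6] M. Zirnbauer, *Another critique of the replica trick*, cond-mat/9903338.

[7] E. Kanzieper, cond-mat/0207745 and arXiv:0909.3198; V. Osipov and E. Kanzieper, Phys. Rev. Lett. 99 (2007) 050602.

[8] J. Lagarias and B. Rodgers, arXiv:1905.12123 and arXiv:1907.03391; T. Tao, *The alternative hypothesis for unitary matrices*, blog post (2019).

[9] B. Rodgers and H. S. Vallabhaneni, arXiv:2301.00268.

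[10] J. Baik, T. Kriecherbauer, K. McLaughlin and P. Miller, *Discrete Orthogonal Polynomials*, Princeton University Press (2007).

[11] A. Kuijlaars, SIAM J. Matrix Anal. Appl. 22 (2000) 306.

[12] E. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer (1997).

[13] V. Totik, *Weighted polynomial approximation for convex external fields*, Constr. Approx. 16 (2000) 261.

[14] M. Maïda and É. Maurel-Segala, arXiv:1204.3208.

[15] P. Bourgade, K. Mody and M. Pain, arXiv:2103.06841.

[16] B. Valkó and B. Virág, Invent. Math. 177 (2009) 463.

[17] M. Shcherbina, J. Math. Phys. 55 (2014) 043504; B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. 346 (2019) 1137.

[18] T. Assiotis and J. Najnudel, arXiv:2602.08739.

[19] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press (1995).

[20] C. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press (2014); T. Baker and P. Forrester, Duke Math. J. 95 (1998) 1.

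[21] S. Ben Saïd and B. Ørsted, *The wave equation for Dunkl operators*, Indag. Math. 16 (2005) 351.
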